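\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\Sp}{\mathbb S^{d-1}}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cV}{\mathcal V}
\newcommand{\cB}{\mathcal B}
\newcommand{\cU}{\mathcal U}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\sG}{\mathsf G}
\newcommand{\pa}{\partial}
\newcommand{\ve}{\varepsilon}
\newcommand{\dv}{\nabla\cdot}
\allowdisplaybreaks

\begin{document}

\title[Unconstrained optimal control of swarms on the sphere]{Existence and nonexistence of unconstrained optimal controls for short-time terminal tracking of swarms on spheres of dimension at least three}
\author{Claude}
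\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the mean-field optimal control of a diffusive swarm on $\mathbb S^{d-1}$ by a drift and an interaction gain, both penalized in $L^2$. Optimal controls are known to exist within a prescribed Sobolev ball, and we ask whether the ball can be dispensed with. We treat $d\ge4$, smooth data with positive initial density, a purely terminal tracking term of weight $\beta$, and sufficiently short horizons. If $\beta$ exceeds an explicit number $\beta_*$, no bounded control is optimal. In fact, for small $\delta$, every $\delta$-optimal control drives a fixed flux through the region where the density exceeds $1/\delta$. If $\beta$ is below an explicit fraction of $\beta_*$, there is a unique optimal control and the ball is superfluous. For centered initial data and a sufficiently expensive gain, this holds for every $\beta<\beta_*$, so the threshold is sharp. The nonexistence proof rests on an a priori estimate for nearly optimal controls whose constant does not depend on the target or on $\beta$.
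\end{abstract}

\maketitle

\section{Introduction}

Alignment models on the sphere describe agents which adjust a direction or an attitude to that of the group \cite{Lo,OS}. To steer such a group, one usually minimizes the sum of a tracking error and a quadratic control cost. Existence theorems for this problem impose, in addition, an a priori bound on the controls. One may hope that the bound is only a technical device, since the cost already penalizes large controls. In this paper we show that, in high dimensions, this hope is justified for small tracking weights and false for large ones.

The density $f=f(t,\omega)$ of the swarm solves
\begin{equation}\label{A-0}
\pa_tf+\dv\bigl((\Psi\omega+\kappa L[f])f\bigr)=\sigma\Delta f\quad\text{in }Q:=(0,T)\times\Sp,\qquad f(0)=f_0,
\end{equation}
where
\[
L[f]:=\mathbb P(\omega)m[f],\qquad m[f]:=\int_{\Sp}\omega f\,d\omega,\qquad \mathbb P(\omega):=\mathbb I-\omega\otimes\omega .
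\]
The differential operators are those of the sphere, and $d\omega$ is the uniform probability measure. The controls are a skew-symmetric matrix field $\Psi(t,\omega)$ and a scalar gain $\kappa(t,\omega)$. For a target density $z=z(\omega)$, the cost is
\begin{equation}\label{A-1}
\cJ(\Psi,\kappa):=\frac\beta2\int_{\Sp}|f(T)-z|^2\,d\omega+\frac12\iint_Q\bigl(\lambda_1|\Psi|^2+\lambda_2\kappa^2\bigr)\,d\omega dt,
\end{equation}
where $|\Psi|$ is the Frobenius norm. Fix $q>d-1$. Let $\cU_M$ be the set of pairs $(\Psi,\kappa)$ all of whose components have norm at most $M$ in $L^\infty(0,T;W^{1,q}(\Sp))$. Let $\cB\supset\cU_M$ be the set of all bounded measurable pairs, with no prescribed bound. We compare
\[
\cV_M:=\inf_{\cU_M}\cJ\qquad\text{and}\qquad\cV:=\inf_{\cB}\cJ=\lim_{M\to\infty}\cV_M .
\]
The last equality follows from Lemma \ref{L2.1} below.

On the circle, the problem was posed without an a priori bound by Sinigaglia, Braghin and Berman \cite{SBB}, who derived its first-order optimality system and solved it numerically. Chen, Wang and Zhidkova \cite{CWZ} obtained minimizers in $\cU_M$ as limits of minimizers for $N$ particles. Jung and Kim \cite{JK} extended this to $\Sp$: the particle problems have minimizers in $\cU_M$, and their weak accumulation points attain $\cV_M$. Their cost also allows a running tracking term with weight $\alpha\ge0$, and \eqref{A-1} is the case $\alpha=0$. In both works $M$ is fixed, and it is the source of compactness. Our question is how far their existence theorem extends when $M$ is removed.

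The obstruction comes from the fact that the control cost in \eqref{A-1} is not weighted by $f$. A small dense cluster is therefore cheap to move. This feature is known in another context. For $\kappa=0$, the control cost has the form of the large deviation functional proposed by Bertini, Gabrielli and Lebowitz \cite{BGL} for the Kipnis--Marchioro--Presutti process. Heydecker \cite{He} showed that pathological trajectories of that process have finite rate on tori of dimension at least two. However, the existence of singular paths of finite cost does not tell us whether a regular control can be optimal, since a cluster of small positive size might be the best choice. Our main task is to exclude this, in the presence of the nonlinear gain term. For a noiseless problem with a density-weighted cost, nonexistence of Lipschitz minimizers was shown by Bonnet and Rossi \cite{BR} through a different mechanism.

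To state the result, we set
\begin{equation}\label{A-2}
\Theta:=\max_{x,y\in\Sp}f_0(x)\bigl[(f_0-z)(x)-(f_0-z)(y)\bigr],\qquad\beta_*:=\frac{4\sigma\lambda_1}{\Theta}.
\end{equation}
We measure the controlled flux through a set $E\subset Q$ by
\[
\cF(E):=\iint_Ef\,(|\Psi|+|\kappa|)\,d\omega dt .
\]

\begin{theorem}\label{T1.1}
Let $d\ge4$ and $\sigma,\beta,\lambda_1,\lambda_2>0$. Let $f_0\neq z$ be smooth probability densities with $f_0>0$.
\begin{enumerate}
\item (Speed limit for nearly optimal controls) There is $C_0=C_0(d,\sigma,\lambda_1,\lambda_2)$ with the following property. For all $T,K>0$ and $\delta\ge0$, every $(\Psi,\kappa)\in\cB$ with $\cJ(\Psi,\kappa)\le\cV+\delta$ satisfies
\[
\cF(\{f\le K\})\le C_0(1+K\delta)\sqrt{T\log(2+1/T)} .
\]
\item (Nonexistence above $\beta_*$) If $\beta>\beta_*$, there are $T_0,c>0$ such that the following holds for $T\le T_0$. If $0<\delta\le c$, every $(\Psi,\kappa)\in\cB$ with $\cJ(\Psi,\kappa)\le\cV+\delta$ satisfies
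\[
\cF(\{f>1/\delta\})\ge c .
\]
Moreover, $\cJ$ has no minimizer in $\cB$, and
\[
\cV_M\ge\cV+cM^{1-d}\qquad\text{for all }M\ge1 .
\]
\item (Existence below $\beta_*$) Suppose that either
\begin{equation}\label{A-3}
\beta<\frac{\lambda_2}{\lambda_2+2\lambda_1}\,\beta_*,
\end{equation}
or
\begin{equation}\label{A-4}
\beta<\beta_*,\qquad m[f_0]=0,\qquad\lambda_2>4\lambda_1\Bigl(2+\frac{\|f_0\|_{L^\infty}}{\Theta}\Bigr)\|f_0-z\|_{L^2}^2 .
\end{equation}
Then there is $T_0>0$ such that, for $T\le T_0$, $\cJ$ has a unique minimizer in $\cB$. It belongs to $C([0,T];C^1(\Sp))$, so $\cV_M=\cV$ for all large $M$.
\end{enumerate}
\end{theorem}

\begin{remark}
(i) Take $f_0=1$, $z=1+\omega_1/2$ and $\lambda_1=\lambda_2=\lambda$. Then $\Theta=1$, and the last condition in \eqref{A-4} reads $1>3/d$. Hence, for every $d\ge4$ and all sufficiently small $T$ (depending on $\beta$), an optimal control exists if $\beta<4\sigma\lambda$ and does not exist if $\beta>4\sigma\lambda$.

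(ii) The limits of particle minimizers constructed in \cite{JK} lie in $\cU_M$. In case (2) they therefore miss $\cV$ by at least $cM^{1-d}$. In case (3), for large $M$, they all coincide with the unconstrained optimal control. Corollary \ref{C3.1} shows that, in case (2), passing to a limit along a minimizing sequence does not produce an optimal weak solution either.

(iii) Our clusters can be stored at negligible cost only because $d\ge4$ and there is no running tracking term. We claim no nonexistence result for $d\le3$ or $\alpha>0$. We also leave open the case $\beta=\beta_*$ and, for general data, the range between \eqref{A-3} and $\beta_*$.
\end{remark}

Section \ref{sec:2} collects basic facts on \eqref{A-0} and constructs controls which carry mass in small clusters. The three assertions of Theorem \ref{T1.1} are proved in Section \ref{sec:3}.

\section{Preliminaries}\label{sec:2}

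From now on, $n:=d-1\ge3$. Unless a domain is indicated, $\int$ is taken over $\Sp$ and $\iint$ over $Q$.

\subsection{Basic properties of the controlled equation}

For a vector $v$ tangent at $\omega$, put $v\wedge\omega:=v\otimes\omega-\omega\otimes v$. Then $(v\wedge\omega)\omega=v$ and $|v\wedge\omega|^2=2|v|^2$, while $|\Psi|^2\ge2|\Psi\omega|^2$ for every skew-symmetric $\Psi$. By the Cauchy--Schwarz inequality, for a probability density $f$,
\begin{equation}\label{B-1}
|\Psi\omega+\kappa L[f]|^2\le\Bigl(\frac1{\lambda_1}+\frac{2|m[f]|^2}{\lambda_2}\Bigr)e(\Psi,\kappa)\le\gamma\,e(\Psi,\kappa),
\end{equation}
where
\[
e(\Psi,\kappa):=\frac{\lambda_1}2|\Psi|^2+\frac{\lambda_2}2\kappa^2,\qquad\gamma:=\frac1{\lambda_1}+\frac2{\lambda_2}.
\]

\begin{lemma}\label{L2.1}
For $(\Psi,\kappa)\in\cB$, equation \eqref{A-0} has a unique solution $f\in L^2(0,T;H^1)\cap H^1(0,T;H^{-1})$. It is bounded above and away from zero, and it is smooth if the controls are smooth. With $b:=\Psi\omega+\kappa L[f]$,
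\begin{equation}\label{B-2}
\|f\|_{L^\infty(Q)}\le C(d,\sigma)\bigl(\|f_0\|_{L^\infty}+(1+\|b\|_{L^\infty(Q)})^n\bigr).
\end{equation}
If uniformly bounded controls converge in $L^2(Q)$, their states converge in $C([0,T];L^2)$ and their costs converge.
\end{lemma}

\begin{proof}
For a prescribed bounded drift, solvability in this class and the two-sided bounds are classical \cite{Ar}. The energy estimate for two uniformly bounded drifts gives
\[
\|f(t)-f'(t)\|_{L^2}^2\le C\int_0^t\|b-b'\|_{L^2}^2 .
\]
This yields existence and uniqueness by Picard iteration on $t\mapsto m[f(t)]$, and stability by Gr\"onwall's inequality. For smooth controls, the time derivative of any moment $\int\phi f$ with smooth $\phi(t,\omega)$ is a polynomial in such moments. Thus $m[f]$, $b$ and $f$ are smooth. Finally, Duhamel's formula on $[(t-\tau)_+,t]$ with $\tau\le1$ gives
\[
\|f\|_{L^\infty(Q)}\le\|f_0\|_{L^\infty}+C\tau^{-n/2}+C\sqrt\tau\,\|b\|_{L^\infty(Q)}\|f\|_{L^\infty(Q)} .
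\]
Taking $\sqrt\tau$ to be a small multiple of $(1+\|b\|_{L^\infty})^{-1}$ proves \eqref{B-2}.
\end{proof}

The chain rule is valid in this class. In particular, $u=\log f$ satisfies
\begin{equation}\label{B-3}
\pa_tu=\dv(\sigma\nabla u-b)+\sigma|\nabla u|^2-b\cdot\nabla u .
\end{equation}
We integrate and use the inequalities of Young and Jensen to get
\begin{equation}\label{B-4}
\int\log f_0+\frac\sigma2\int_0^t\!\!\int|\nabla u|^2-\frac1{2\sigma}\iint|b|^2\le\int u(t)\le0 .
\end{equation}
We also need a version of the general relative entropy identity, cf.\ \cite{MMP}.

\begin{lemma}\label{L2.2}
Let $f$ and $h=\theta f$ be positive classical solutions of
\[
\pa_tf=\sigma\Delta f-\dv(bf),\qquad\pa_th=\sigma\Delta h-\dv((b+\tilde b)h)-s .
\]
For $\Phi\in C^2(0,\infty)$, the function $Z=f\Phi(\theta)$ satisfies
\[
\pa_tZ-\sigma\Delta Z+\dv(bZ)=-\sigma f\Phi''(\theta)|\nabla\theta|^2-\Phi'(\theta)\bigl(\dv(\tilde bh)+s\bigr).
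\]
\end{lemma}

\begin{proof}
The equation for $h$ is equivalent to
\begin{equation}\label{B-5}
f\pa_t\theta=\sigma f\Delta\theta+(2\sigma\nabla f-bf)\cdot\nabla\theta-\dv(\tilde bf\theta)-s .
\end{equation}
Multiply this by $\Phi'(\theta)$ and add $\Phi(\theta)$ times the equation for $f$.
\end{proof}

\subsection{Transport by small clusters}

We call a kernel $k(y,\omega)$ zonal if it depends only on $y\cdot\omega$. If $k(y,\cdot)\in W^{1,1}$ and $y(t)$ is a smooth curve on the sphere, then
\begin{equation}\label{B-6}
\pa_tk(y,\cdot)=-\dv\bigl(k(y,\cdot)\,(\dot y\wedge y)\omega\bigr),
\end{equation}
because $(\dot y\wedge y)\omega$ is a divergence-free rotation field.

Let $G$ be the zonal Green function of $-\sigma\Delta$, with a constant added so that $G\ge1$. Put $\sG u:=\int G(y,\cdot)u(y)\,dy$, so that $-\sigma\Delta\sG u=u-\int u$. We recall (see \cite[Chapter 4]{Au}) that $G$ is smooth off the diagonal and
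\[
C^{-1}|y-\omega|^{2-n}\le G(y,\omega)\le C|y-\omega|^{2-n},\qquad|\nabla G(y,\omega)|\le C|y-\omega|^{1-n}.
\]
It follows that $y\mapsto G(y,\cdot)$ is continuous in $W^{1,1}$ and bounded in $L^{1+1/n}$, and that $\nabla\sG$ is bounded on $L^1$. Moreover,
\begin{equation}\label{B-7}
|\nabla\sG[G(y,\cdot)](\omega)|\le C\int|x-\omega|^{1-n}|x-y|^{2-n}\,dx\le CG(y,\omega),
\end{equation}
as one sees by splitting the integral at $|x-y|=|y-\omega|/2$.

The next proposition says that we may withdraw mass from a density $h$, move it at will, and put it back. Only the withdrawal is charged, at the price $4\sigma\lambda_1/h$ per unit mass. The withdrawn mass $\mu$ still contributes to the alignment field. Producing a bulk absorption term from many small sinks is an idea from homogenization \cite{CM}.

\begin{proposition}\label{P2.1}
Let $h>0$, $\mu\ge0$, $s$, $\kappa$ and the tangent fields $b$, $v$ be smooth on $\overline Q$. Suppose that $h(0)=f_0$, that $\mu$ vanishes near $t=0$ and $t=T$, and that
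\[
\pa_th=\sigma\Delta h-\dv(bh)-s,\qquad\pa_t\mu+\dv(v\mu)=s .
\]
Then
\[
\cV\le\frac\beta2\|h(T)-z\|_{L^2}^2+\iint\Bigl(\lambda_1|b-\kappa L[h+\mu]|^2+\frac{\lambda_2}2\kappa^2+4\sigma\lambda_1\frac{s_+}h\Bigr).
\]
\end{proposition}

\begin{proof}
Choose $\zeta\in C_c^\infty((0,T);[0,1])$ equal to $1$ on the support of $s$. For $\eta>0$, set
\[
s_1:=\tfrac12\bigl(\zeta\sqrt{s^2+\eta^2}+s\bigr),\qquad s_2:=s_1-s .
\]
These functions are smooth, nonnegative and compactly supported in time, and $s_1\le s_++\eta$. It suffices to prove the bound with $s_1$ in place of $s_+$. We will prescribe a density $\rho$ and then read off a control which produces it.

Let $X=X(t,x)$ be the flow of $v$. Let $a,a_1,a_2$ be the functions $\mu,s_1,s_2$ evaluated at $(t,X(t,x))$ and multiplied by the Jacobian of $X(t,\cdot)$. Then $\pa_ta=a_1-a_2$. The function $A:=a_1+a_2$ is smooth, nonnegative and compactly supported in time, so Taylor's formula gives
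\begin{equation}\label{B-8}
A+|\pa_tA|\le C\sqrt A .
\end{equation}
Partition the sphere into finitely many cells of diameter at most $\ve$ and pick a point $x_i$ in each. Put $Y(t,x):=X(t,x_i)$ for $x$ in the $i$-th cell. Then $|Y-X|+|\dot Y-\dot X|\le C\ve$. For $0<r\le\ve$, set
\[
\psi(y,\omega):=c_r\bigl(1-|y-\omega|^2/r^2\bigr)_+^{4n},\qquad G_r(y,\cdot):=\sG[\psi(y,\cdot)],
\]
where $c_r\le Cr^{-n}$ is chosen so that $\int\psi(y,\cdot)=1$. Below, $C$ does not depend on $\ve$ or $r$. The symbol $o(1)$ refers to $\ve\to0$, uniformly in $t$, with $r=r(\ve)$ sufficiently small. We define, for $l=1,2$,
\[
R:=\int a\,\psi(Y,\cdot)\,dx,\qquad\nu_l:=\int a_l\,\psi(Y,\cdot)\,dx,\qquad w_l:=\sG(\nu_l-s_l),
\]
and
\[
\rho:=h+w_1+w_2+R .
\]
Note that $\rho=h$ near $t=0$ and $t=T$. Since $\int\nu_l=\int s_l$, we have
\begin{equation}\label{B-9}
-\sigma\Delta w_l=\nu_l-s_l,\qquad w_l=\int a_l\,[G_r(Y,\cdot)-G(X,\cdot)]\,dx .
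\end{equation}
The bracket in \eqref{B-9} has zero mean in $\omega$. Hence \eqref{B-6} gives
\[
\pa_tR=\nu_1-\nu_2-\dv j_R,\qquad\pa_t(w_1+w_2)=-\dv j_w,
\]
where
\begin{align*}
j_R&:=\int a\,\psi(Y,\cdot)(\dot Y\wedge Y)\omega\,dx,\\
j_w&:=\int A\,\bigl[G_r(Y,\cdot)(\dot Y\wedge Y)\omega-G(X,\cdot)(\dot X\wedge X)\omega\bigr]dx\\
&\qquad+\sigma\int\pa_tA\;\nabla\sG[G_r(Y,\cdot)-G(X,\cdot)]\,dx .
\end{align*}
In $\pa_t\rho-\sigma\Delta\rho$, the source terms add up to
\[
-(s_1-s_2)+(\nu_1-s_1)+(\nu_2-s_2)+(\nu_1-\nu_2)=-2\sigma\Delta w_1 .
\]
We check below that $\rho>0$. Therefore $\pa_t\rho=\sigma\Delta\rho-\dv(B\rho)$ with
\[
B:=\frac{bh}\rho+\frac{j_w}\rho+\frac{j_R+\sigma\nabla R}\rho+\frac{2\sigma\nabla w_1}\rho=:\cI_{11}+\cI_{12}+\cI_{13}+\cI_{14}.
\]

\noindent$\bullet$ (Estimates for $\rho$ and $\cI_{11}$): The function $G_r(Y,\cdot)$ is an average of functions $G(y,\cdot)$ with $|y-X|\le C\ve$. Thus
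\begin{equation}\label{B-10}
\|w_1\|_{W^{1,1}}+\|w_2\|_{W^{1,1}}+\|j_w\|_{L^1}=o(1).
\end{equation}
For fixed $k$, the kernel $\min(G,k)$ is Lipschitz, so $G_r(Y,\cdot)\ge\min(G(X,\cdot),k)-C_k\ve$. As $s_l$ is bounded, this gives
\[
w_l\ge-C\|(G(y,\cdot)-k)_+\|_{L^1}-C_k\ve .
\]
Since $k$ is arbitrary, $w_l\ge-\eta_\ve$ for some positive numbers $\eta_\ve\to0$. We also have $w_1+w_2\ge U-C$, where $U:=\int A\,G_r(Y,\cdot)\,dx$. Hence, for small $\ve$,
\begin{equation}\label{B-11}
\rho\ge C^{-1}(1+U).
\end{equation}
The support of $R(t)$ has measure $o(1)$. Therefore $h/\rho$ is bounded and tends to $1$ in measure, and $\cI_{11}\to b$ in $L^2(Q)$. Also, $m[R]=\int aX\,dx+O(\ve)=m[\mu]+O(\ve)$, so $L[\rho]\to L[h+\mu]$ uniformly.

\smallskip
\noindent$\bullet$ (Estimates for $\cI_{12}$): The function $U_0:=\int G_r(Y,\cdot)\,dx\ge1$ is bounded in $L^{1+1/n}$. By \eqref{B-7}, \eqref{B-8} and the Cauchy--Schwarz inequality,
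\[
|j_w|\le C+C\int\sqrt A\,G_r(Y,\cdot)\,dx\le C\bigl(1+\sqrt{UU_0}\bigr).
\]
By \eqref{B-11}, $|\cI_{12}|\le C\sqrt{U_0}$, so $\cI_{12}$ is bounded in $L^{2+2/n}(Q)$. It tends to zero in $L^1(Q)$ by \eqref{B-10}, and hence in $L^2(Q)$.

\smallskip
\noindent$\bullet$ (Estimates for $\cI_{13}$): Write $R=\sum_iR_i$ with $R_i=m_i(t)\psi(X(t,x_i),\cdot)$. Here $0\le m_i\le\int\mu\le1$. The explicit form of $\psi$ gives
\[
|\nabla R_i|\le Cr^{-5/4}R_i^{1-1/(4n)}\le Cr^{-5/4}\rho\,\mathbf 1_{\{R_i>0\}} .
\]
Since $|j_R|\le CR$, we find $\iint|\cI_{13}|^2\le C_\ve r^{n-5/2}$. This is $o(1)$ because $n\ge3$.

\smallskip
\noindent$\bullet$ (Estimates for $\cI_{14}$): Put $h_\ve:=h-\eta_\ve$, so that $\rho\ge h_\ve+w_1\ge C^{-1}$. We test the equation for $w_1$ with $\phi:=h_\ve^{-1}-(h_\ve+w_1)^{-1}$ and obtain
\[
\sigma\int\frac{|\nabla w_1|^2}{(h_\ve+w_1)^2}=\int\phi\nu_1-\int\phi s_1+\sigma\int\nabla w_1\cdot\nabla h\,\Bigl(\frac1{h_\ve^2}-\frac1{(h_\ve+w_1)^2}\Bigr).
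\]
The last two terms are $o(1)$ by \eqref{B-10}, since $|\phi|\le C|w_1|$. The first is at most $\int\nu_1/h_\ve=\int s_1/h+o(1)$. Thus
\[
\iint|\cI_{14}|^2\le4\sigma\iint\frac{s_1}h+o(1),\qquad\iint|\cI_{14}|=o(1).
\]

Finally, we take $\Psi:=(B-\kappa L[\rho])\wedge\omega$. For each fixed small $\ve$, the pair $(\Psi,\kappa)$ lies in $\cB$. Its state is $\rho$, and $\rho(T)=h(T)$. Since $b-\kappa L[h+\mu]$ is bounded, its product with $\cI_{14}$ has integral $o(1)$. Hence
\[
\frac12\iint|\Psi|^2\le\iint|b-\kappa L[h+\mu]|^2+4\sigma\iint\frac{s_1}h+o(1),
\]
and the assertion follows as $\ve\to0$.
\end{proof}

\section{The optimal control problem without an a priori bound}\label{sec:3}

Each of the following subsections treats one assertion of Theorem \ref{T1.1}. We write
\[
\cJ_0:=\frac\beta2\|f_0-z\|_{L^2}^2,\qquad p_0:=\beta(f_0-z).
\]

\subsection{Proof of Theorem \ref{T1.1}(1)}

In this subsection, $C$ depends only on $d,\sigma,\lambda_1,\lambda_2$. We fix $(\Psi,\kappa)\in\cB$ with $\cJ(\Psi,\kappa)\le\cV+\delta$. We denote its state by $f$ and its drift by $b$, and put $e:=e(\Psi,\kappa)$.

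The idea is to weaken both controls where $f$ is of order $K$, and to repair the resulting error with clusters. In that region, withdrawing mass costs only $O(1/K)$ per unit. The repair will change neither the alignment field nor the terminal state.

\begin{lemma}\label{L3.1}
For every $K>0$,
\[
\iint_{\{K<f<4K\}}e\le C\Bigl(\frac1K+\delta\Bigr).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{L2.1} and Fatou's lemma, we may assume that the controls are smooth. Put $\ve_0:=(480\lambda_1\gamma)^{-1}<1$. Choose smooth functions $0\le\varphi\le\ve_0$ and $0\le\chi\le1$ on $\overline Q$, both supported in $\{K/2<f<5K\}$. We require that $\varphi=\ve_0$ on $\{K\le f\le4K\}$ and that $\chi=1$ on the support of $\varphi$.

Let $0<\eta\le1/6$. Let $g$ be a smooth Lipschitz function which is negative on $(-\infty,1/2)$, zero on $[1/2,1-\eta]$ and positive on $(1-\eta,\infty)$. For $k>0$, let $\theta$ be the smooth solution of the semilinear equation \eqref{B-5} with
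\[
\tilde b=-\varphi b,\qquad s=k\chi fg(\theta),\qquad\theta(0)=1-\eta .
\]
The function $\dv(\varphi bf)$ is bounded and vanishes where $\chi\ne1$. Hence, for large $k$, the constants $1/4$ and $1-\eta/2$ are a subsolution and a supersolution. We fix such a $k$, so that
\[
1/4\le\theta\le1-\eta/2 .
\]
We apply Lemma \ref{L2.2} with $\Phi(\theta)=(\theta-2/3)^2$. By the choice of $g$, we have $\Phi'(\theta)s\ge|s|/3$, and so
\begin{align*}
\frac d{dt}\int f\Phi(\theta)+\frac13\int|s|&\le-2\int f\bigl(\sigma|\nabla\theta|^2+\theta\varphi\,b\cdot\nabla\theta\bigr)\le\frac1{2\sigma}\int f\varphi^2|b|^2 .
\end{align*}
Since $\Phi(1-\eta)\le1/9$, this gives
\begin{equation}\label{C-1}
\iint|s|\le\frac13+\frac3{2\sigma}\iint f\varphi^2|b|^2 .
\end{equation}

Next, let $\zeta\in C_c^\infty(0,T)$ be nondecreasing on $[0,\tau]$, equal to $1$ on $[\tau,T-\tau]$ and nonincreasing on $[T-\tau,T]$. We define
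\[
\mu:=\zeta(1-\theta)f,\quad h:=f-\mu\ge\frac f4,\quad\hat\varphi:=\frac{\zeta\theta f}h\,\varphi,\quad\hat s:=\zeta s+\zeta'(1-\theta)f .
\]
Then $0\le\hat\varphi\le\varphi$, with $\hat\varphi=\varphi$ where $\zeta=1$. A direct computation shows that
\[
\pa_th=\sigma\Delta h-\dv\bigl((1-\hat\varphi)bh\bigr)-\hat s,\qquad\pa_t\mu+\dv(v\mu)=\hat s,
\]
with the smooth field
\[
v:=b+\frac{\theta\varphi}{1-\theta}\,b-\sigma\nabla\log\bigl((1-\theta)f\bigr).
\]
We use Proposition \ref{P2.1} with the drift $(1-\hat\varphi)b$ and the gain $(1-\hat\varphi)\kappa$. Since $h+\mu=f$,
\[
(1-\hat\varphi)b-(1-\hat\varphi)\kappa L[h+\mu]=(1-\hat\varphi)\Psi\omega .
\]
As $h(T)=f(T)$ and $(1-\hat\varphi)^2\le1-\hat\varphi$, we get
\[
\cV\le\cJ(\Psi,\kappa)-\iint\hat\varphi e+4\sigma\lambda_1\iint\frac{\hat s_+}h .
\]
On the support of $s$ we have $h\ge K/8$. Hence
\[
\iint\frac{\hat s_+}h\le\frac8K\iint|s|+4\sup_{t\le\tau}\|1-\theta(t)\|_{L^\infty}.
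\]
We insert \eqref{C-1}, let $\tau\to0$, and then let $\eta\to0$. The result is
\[
\iint\varphi e\le\delta+\frac{32\sigma\lambda_1}{3K}+\frac{48\lambda_1}K\iint f\varphi^2|b|^2 .
\]
By \eqref{B-1} and $f\varphi\le5K\ve_0$, the last term is at most $\frac12\iint\varphi e$. We absorb it into the left-hand side.
\end{proof}

We next bound the level sets of $f$ by the truncation method of \cite{BG}.

\begin{lemma}\label{L3.2}
For $K\ge2$, the measure of $\{f\ge2K\}\subset Q$ is at most $CK^{-1-2/n}(1+K\delta)$.
\end{lemma}

\begin{proof}
Let $f_K:=\min((f-K)_+,K)$. Let $\Phi$ be the primitive of this truncation with $\Phi(0)=0$, so that $0\le\Phi(f)\le Kf$. We test \eqref{A-0} with $f_K$ and use Young's inequality and Lemma \ref{L3.1} to find
\[
\frac\sigma2\iint|\nabla f_K|^2\le\int\Phi(f_0)+\frac{2K^2}\sigma\iint_{\{K<f<2K\}}|b|^2\le CK(1+K\delta).
\]
Let $a(t)\le1/K$ be the measure of $\{f(t)\ge2K\}$. The function $f_K(t)$ vanishes on at least half of the sphere. Hence the Sobolev--Poincar\'e inequality gives
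\[
K^{2+2/n}a(t)\le K^2a(t)^{1-2/n}\le\|f_K(t)\|_{L^{2n/(n-2)}}^2\le C\int|\nabla f_K(t)|^2 .
\]
Integration in time finishes the proof.
\end{proof}

\noindent\textit{Proof of Theorem \ref{T1.1}(1):}
We cover $\{f\le K\}$ by the sets $E_j:=\{2^j<f\le2^{j+1}\}$, where $j\in\mathbb Z$ and $2^j<K$. All sums below are restricted to such $j$. Put $\tau_j:=\iint_{E_j}f$. By the Cauchy--Schwarz inequality and Lemma \ref{L3.1},
\[
\cF(E_j)\le C\sqrt{(1+K\delta)\tau_j}.
\]
We have $\tau_j\le2^{j+1}T$ and $\sum_j\tau_j\le T$. For $j\ge2$, Lemma \ref{L3.2} also gives $\tau_j\le C2^{-2j/n}(1+K\delta)$. Let $j_0:=\lceil n\log_2(2+1/T)\rceil$. We use these three bounds for $j\le0$, for $0<j\le j_0$ and for $j>j_0$, respectively:
\[
\sum_j\sqrt{\tau_j}\le C\sqrt T+\sqrt{j_0T}+C2^{-j_0/n}\sqrt{1+K\delta}.
\]
Since $2^{-j_0/n}\le\sqrt T$, the assertion follows. \qed

\subsection{Proof of Theorem \ref{T1.1}(2)}

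From here on, constants may depend on all the data except $T$. We first show that, above $\beta_*$, it pays to move a fixed amount of mass however short the horizon is.

\begin{lemma}\label{L3.3}
If $\beta>\beta_*$, there is $c_0>0$ such that $\cV\le\cJ_0-2c_0$ for all sufficiently small $T$.
\end{lemma}

\begin{proof}
Let $(x_0,y_0)$ attain the maximum in \eqref{A-2}. Let $\phi$ be a smooth zonal probability kernel, and put $\phi_1:=\phi(x_0,\cdot)$ and $\phi_2:=\phi(y_0,\cdot)$. Consider
\[
F(\ve):=\frac\beta2\|f_0-\ve\phi_1+\ve\phi_2-z\|_{L^2}^2+4\sigma\lambda_1\int\log\frac{f_0}{f_0-\ve\phi_1}.
\]
We have $F(0)=\cJ_0$. As the support of $\phi$ shrinks to the diagonal,
\[
F'(0)\to\frac{4\sigma\lambda_1-\beta\Theta}{f_0(x_0)}<0 .
\]
Thus we can fix $\phi$, $\ve>0$ and $c_0>0$ such that $f_0>\ve\phi_1$ and $F(\ve)=\cJ_0-3c_0$.

Let $\zeta_1,\zeta_2$ be smooth nondecreasing functions going from $0$ to $1$, with derivatives supported in $(0,T/3)$ and $(2T/3,T)$, respectively. Let $y(t)$ be a smooth curve equal to $x_0$ for $t\le T/3$ and to $y_0$ for $t\ge2T/3$. Proposition \ref{P2.1} applies with $\kappa=0$ and
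\begin{gather*}
h=f_0-\ve\zeta_1\phi_1+\ve\zeta_2\phi_2,\qquad b=\sigma\nabla\log h,\qquad s=\ve\zeta_1'\phi_1-\ve\zeta_2'\phi_2,\\
\mu=\ve(\zeta_1-\zeta_2)\phi(y,\cdot),\qquad v=(\dot y\wedge y)\omega .
\end{gather*}
Here $b$ is bounded independently of $T$, and $\iint s_+/h=\int\log(f_0/(f_0-\ve\phi_1))$. Therefore $\cV\le F(\ve)+CT$.
\end{proof}

\noindent\textit{Proof of Theorem \ref{T1.1}(2):}
Suppose that a solution of \eqref{A-0} has cost at most $\cV+c_0$. By Lemma \ref{L3.3} and convexity,
\[
\cJ_0-c_0\ge\frac\beta2\|f(T)-z\|_{L^2}^2\ge\cJ_0+\int p_0(f(T)-f_0).
\]
Testing \eqref{A-0} with $p_0$, we deduce that
\[
c_0\le\sigma T\|\Delta p_0\|_{L^\infty}+\|\nabla p_0\|_{L^\infty}\cF(Q).
\]
Hence there is $c_1>0$ such that, for small $T$,
\begin{equation}\label{C-2}
\cJ\le\cV+c_0\quad\Longrightarrow\quad\cF(Q)\ge2c_1 .
\end{equation}
We choose $T_0$ so that, for $T\le T_0$, both \eqref{C-2} and
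\begin{equation}\label{C-3}
2C_0\sqrt{T\log(2+1/T)}\le c_1
\end{equation}
hold. Let $\cJ(\Psi,\kappa)\le\cV+\delta$ with $0<\delta\le c_0$. Theorem \ref{T1.1}(1) with $K=1/\delta$ gives $\cF(\{f\le1/\delta\})\le c_1$. Therefore $\cF(\{f>1/\delta\})\ge c_1$.

In particular, $\|f\|_{L^\infty(Q)}>1/\delta$. A minimizer in $\cB$ would satisfy this for every small $\delta$, which contradicts Lemma \ref{L2.1}. For a control in $\cU_M$ with $M\ge1$, the Sobolev embedding and \eqref{B-2} give $f\le CM^n$. Its cost must thus exceed $\cV+\min(c_0,C^{-1}M^{-n})$. \qed

\medskip
The same estimates show that limits of minimizing sequences are not optimal weak solutions.

\begin{corollary}\label{C3.1}
Let $\beta>\beta_*$ and $T\le T_0$. Every minimizing sequence in $\cB$ has a subsequence along which $f_k\to\bar f$ a.e.\ and $(\Psi_k,\kappa_k)\rightharpoonup(\bar\Psi,\bar\kappa)$ in $L^2(Q)$. For any such limit, either $\bar f$ is not a distributional solution of \eqref{A-0} with controls $(\bar\Psi,\bar\kappa)$, or its cost exceeds $\cV+c_0$. Here the cost is computed from the weak trace $\bar f(T)$, and is infinite if that trace is not in $L^2$.
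\end{corollary}

\begin{proof}
The controls are bounded in $L^2(Q)$. By \eqref{B-3} and \eqref{B-4}, $\log f_k$ is bounded in $L^2(0,T;H^1)$, and its time derivative is bounded in $L^1(0,T;H^{-n})$. It is therefore precompact in $L^2(Q)$ \cite{Si}, which gives the subsequence.

For $\chi\in C_c([0,\infty);[0,1])$, we have $\chi(f_k)f_k\to\chi(\bar f)\bar f$ in $L^2(Q)$. Weak lower semicontinuity, Theorem \ref{T1.1}(1) and \eqref{C-3} yield
\[
\iint\chi(\bar f)\bar f\,(|\bar\Psi|+|\bar\kappa|)\le c_1 .
\]
Letting $\chi\uparrow1$, we see that the limit has $\cF(Q)\le c_1$. The proof of \eqref{C-2} uses only the smooth test function $p_0$, so it applies to distributional solutions. This gives the conclusion.
\end{proof}

\subsection{Proof of Theorem \ref{T1.1}(3)}

We first solve the optimality system, which is the analogue on $\Sp$ of the one in \cite{SBB}. It consists of \eqref{A-0} and
\begin{equation}\label{D-1}
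\begin{gathered}
\pa_tp+\sigma\Delta p+b\cdot\nabla p+\omega\cdot\xi=0,\qquad p(T)=\beta(f(T)-z),\\
\Psi=-\frac f{2\lambda_1}\nabla p\wedge\omega,\qquad\kappa=-\frac f{\lambda_2}\nabla p\cdot L[f],\qquad\xi(t):=\int\kappa f\nabla p .
\end{gathered}
\end{equation}
Here the drift is $b=-f\mathsf A[f]\nabla p$, with $\mathsf A[f]:=\frac1{2\lambda_1}\mathbb I+\frac1{\lambda_2}L[f]\otimes L[f]$.

\begin{lemma}\label{L3.4}
For every $\beta>0$ and all sufficiently small $T$, the optimality system has a classical solution with
\[
\|f-f_0\|_{C([0,T];C^2)}+\|p-p_0\|_{C([0,T];C^2)}\le C\sqrt T .
\]
\end{lemma}

\begin{proof}
Fix an even integer $k>n/2+2$ and let $T\le1$. Set
\[
\mathcal X:=C([0,T];H^k)\cap L^2(0,T;H^{k+1}),\qquad\mathcal Y:=L^2(0,T;H^{k-1}),
\]
and $\mathsf D\pi:=\dv(f_0^2\mathsf A[f_0]\nabla\pi)$. For $\tau\in[0,1]$, consider the linear problem
\[
\pa_tu-\sigma\Delta u-\tau\mathsf D\pi=F_1,\quad-\pa_t\pi-\sigma\Delta\pi=F_2,\quad u(0)=0,\quad\pi(T)=\beta u(T).
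\]
The energy estimates for the heat equation give
\[
\|\pi\|_{\mathcal X}\le C(\|u(T)\|_{H^k}+\|F_2\|_{\mathcal Y}),\qquad\|u\|_{\mathcal X}\le C(\|\pi\|_{\mathcal X}+\|F_1\|_{\mathcal Y}).
\]
The operator $\mathsf D$ is nonpositive in $L^2$, and its commutator with $(1-\Delta)^{k/2}$ has order $k+1$. Hence $\langle\mathsf D\pi,\pi\rangle_{H^k}\le C\|\pi\|_{H^{k+1}}\|\pi\|_{H^k}$. As in the monotonicity argument of \cite{LL}, we differentiate $\langle u,\pi\rangle_{H^k}$ in time and obtain
\[
\beta\|u(T)\|_{H^k}^2\le C\sqrt T\|\pi\|_{\mathcal X}^2+\|F_1\|_{\mathcal Y}\|\pi\|_{\mathcal X}+\|F_2\|_{\mathcal Y}\|u\|_{\mathcal X}.
\]
For small $T$, these three inequalities imply $\|(u,\pi)\|_{\mathcal X^2}\le C\|(F_1,F_2)\|_{\mathcal Y^2}$, uniformly in $T$ and $\tau$. The problem is triangular for $\tau=0$. By the method of continuity, it is solvable for $\tau=1$.

With $f=f_0+u$ and $p=p_0+\pi$, the optimality system is the case $\tau=1$ with
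\begin{align*}
F_1&=\sigma\Delta f_0+\dv(f^2\mathsf A[f]\nabla p_0)+\dv\bigl((f^2\mathsf A[f]-f_0^2\mathsf A[f_0])\nabla\pi\bigr),\\
F_2&=\sigma\Delta p_0+b\cdot\nabla p+\omega\cdot\xi .
\end{align*}
The spaces $H^{k-1}$ and $H^k$ are algebras. Hence, on the ball of radius $R\le1$ in $\mathcal X^2$, the map $(u,\pi)\mapsto(F_1,F_2)\in\mathcal Y^2$ is bounded by $C(\sqrt T+R^2)$ and has Lipschitz constant $C(\sqrt T+R)$. The contraction principle applies when $R$ is a large fixed multiple of $\sqrt T$ and $T$ is small. Finally, $H^k\subset C^2$.
\end{proof}

For the rest of the paper, $(f,p,\Psi,\kappa)$ denotes this solution. Its cost is $\cJ_0+O(\sqrt T)$. Thus, by Lemma \ref{L3.3}, it is not optimal when $\beta>\beta_*$ and $T$ is small. To treat $\beta<\beta_*$, let $(\Psi',\kappa')\in\cB$ be any competitor, with state $\rho$ and drift $b'$. We put
\[
\tilde\Psi:=\Psi'-\Psi,\quad\tilde\kappa:=\kappa'-\kappa,\quad D:=\iint e(\tilde\Psi,\tilde\kappa),\quad\bar m:=\max_{[0,T]}|m[\rho]|\le1 .
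\]
The constants below do not depend on the competitor.

\begin{lemma}\label{L3.5}
For small $T$,
\[
\cJ(\Psi',\kappa')-\cJ(\Psi,\kappa)\ge\Bigl(1-\frac\beta{\beta_*}\Bigl(1+\frac{2\lambda_1\bar m^2}{\lambda_2}\Bigr)-C\sqrt T\Bigr)D .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{L2.1}, we may take the competitor to be smooth. Let $\ell:=\log(\rho/f)$ and $\tilde m:=m[\rho]-m[f]$, and write
\[
\tilde b:=b'-b=\tilde\Psi\omega+\tilde\kappa L[\rho]+\kappa\mathbb P\tilde m .
\]
Lemma \ref{L2.2} with $\Phi=\log$ gives
\begin{equation}\label{D-2}
\pa_t(f\ell)-\sigma\Delta(f\ell)+\dv(bf\ell)=f(\sigma|\nabla\ell|^2-\tilde b\cdot\nabla\ell)-\dv(f\tilde b)\ge-\frac{f|\tilde b|^2}{4\sigma}-\dv(f\tilde b).
\end{equation}
Consider the relative entropy $H:=-\int f\ell=\int(\rho-f-f\ell)$. The last integrand is nonnegative, and $|\tilde m|^2\le2H$ by Pinsker's inequality. Integrating \eqref{D-2}, we find $H'\le C\int e(\tilde\Psi,\tilde\kappa)+CH$. Hence $H+|\tilde m|^2\le CD$ on $[0,T]$. Together with \eqref{B-1}, this gives
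\begin{equation}\label{D-3}
\iint|\tilde b|^2\le\Bigl(\frac1{\lambda_1}+\frac{2\bar m^2}{\lambda_2}+C\sqrt T\Bigr)D .
\end{equation}
Now we test \eqref{D-2} with $\hat p:=p-\min_{\overline Q}p\ge0$. Using $\rho-f\ge f\ell$ and the equation for $p$, we get
\begin{align*}
\int p(T)(\rho-f)(T)&\ge\int(\hat pf\ell)(T)\\
&\ge-\frac1{4\sigma}\iint f\hat p\,|\tilde b|^2+\iint\bigl(f\nabla p\cdot\tilde b-f\ell\,\omega\cdot\xi\bigr)=:\cI_{21}+\cI_{22}.
\end{align*}

\noindent$\bullet$ (Estimates for $\cI_{21}$): By Lemma \ref{L3.4} and \eqref{A-2}, $f\hat p\le\beta\Theta+C\sqrt T$. Thus \eqref{D-3} yields
\[
\cI_{21}\ge-\Bigl(\frac\beta{\beta_*}\Bigl(1+\frac{2\lambda_1\bar m^2}{\lambda_2}\Bigr)+C\sqrt T\Bigr)D .
\]

\noindent$\bullet$ (Estimates for $\cI_{22}$): The formulas for $\Psi$, $\kappa$ and $\xi$ in \eqref{D-1} give
\[
\cI_{22}=-\iint(\lambda_1\Psi:\tilde\Psi+\lambda_2\kappa\tilde\kappa)+\iint\tilde\kappa f\nabla p\cdot\tilde m+\iint(\rho-f-f\ell)\,\omega\cdot\xi .
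\]
The last two integrals are bounded in absolute value by $C\sqrt TD$ and $CTD$.

\smallskip
On the other hand, expanding the squares in \eqref{A-1} shows that
\[
\cJ(\Psi',\kappa')-\cJ(\Psi,\kappa)\ge\int p(T)(\rho-f)(T)+\iint(\lambda_1\Psi:\tilde\Psi+\lambda_2\kappa\tilde\kappa)+D .
\]
Inserting the estimates for $\cI_{21}$ and $\cI_{22}$ proves the lemma.
\end{proof}

To reach the threshold itself, we show that a good competitor cannot create a large mean direction.

\begin{lemma}\label{L3.6}
Assume \eqref{A-4} and let $T$ be small. If $\cJ(\Psi',\kappa')\le\cJ(\Psi,\kappa)$, then $\bar m^2\le C\sqrt T$.
\end{lemma}

\begin{proof}
We have $\cJ(\Psi',\kappa')\le\cJ_0+C\sqrt T$. By \eqref{B-1} and \eqref{B-4}, $b'$ and $\nabla\log\rho$ are bounded in $L^2(Q)$. We test \eqref{B-3} for $\rho$ with $\psi\in C^1(\Sp;[0,1])$ and obtain, for $t_1\le t_2$,
\begin{equation}\label{D-4}
\int\psi\log\frac{\rho(t_1)}{\rho(t_2)}\le\frac1{4\sigma}\int_{t_1}^{t_2}\!\!\int|b'|^2+C\sqrt T\|\nabla\psi\|_{L^\infty}.
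\end{equation}
Choose a time $t_0$ and a unit vector $y$ with $y\cdot m[\rho(t_0)]=-\bar m$. We set
\[
\hat p_0:=p_0-\min p_0,\quad\chi:=\frac{f_0\hat p_0}{4\sigma\lambda_1},\quad\ve:=\frac{\bar m}{4\Theta+2\|f_0\|_{L^\infty}},\quad\phi:=\ve(1+y\cdot\omega)f_0 .
\]
Since $\beta<\beta_*$ and $\bar m\le1$, both $\chi$ and $\phi$ take values in $[0,1]$. We apply \eqref{D-4} on $[0,t_0]$ with $\psi=\chi(1-\phi)+\phi$, and on $[t_0,T]$ with $\psi=\chi(1-\phi)$. We add the results and use $\log x\ge1-1/x$ and $m[f_0]=0$:
\begin{align*}
\lambda_1\iint|b'|^2+C\sqrt T&\ge4\sigma\lambda_1\int\Bigl(\chi(1-\phi)\log\frac{f_0}{\rho(T)}+\phi\log\frac{f_0}{\rho(t_0)}\Bigr)\\
&\ge\int\hat p_0(1-\phi)(f_0-\rho(T))+4\sigma\lambda_1\ve\bar m .
\end{align*}
To this we add the identity
\[
\frac\beta2\|\rho(T)-z\|_{L^2}^2=\cJ_0+\int\hat p_0(\rho(T)-f_0)+\frac\beta2\|\rho(T)-f_0\|_{L^2}^2
\]
and complete the square in $\rho(T)-f_0$. The loss is
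\[
\frac{\|\hat p_0\phi\|_{L^2}^2}{2\beta}\le2\beta\Theta^2\ve^2\le2\sigma\lambda_1\ve\bar m .
\]
Therefore
\[
\lambda_1\iint|b'|^2+\frac\beta2\|\rho(T)-z\|_{L^2}^2\ge\cJ_0+\frac{\sigma\lambda_1\bar m^2}{2\Theta+\|f_0\|_{L^\infty}}-C\sqrt T .
\]
By \eqref{B-1}, the left-hand side is at most $(1+2\lambda_1\bar m^2/\lambda_2)(\cJ_0+C\sqrt T)$. Since $\cJ_0\le2\sigma\lambda_1\|f_0-z\|_{L^2}^2/\Theta$, we arrive at
\[
\sigma\lambda_1\Bigl(\frac1{2\Theta+\|f_0\|_{L^\infty}}-\frac{4\lambda_1\|f_0-z\|_{L^2}^2}{\lambda_2\Theta}\Bigr)\bar m^2\le C\sqrt T .
\]
The expression in parentheses is positive by \eqref{A-4}.
\end{proof}

\noindent\textit{Proof of Theorem \ref{T1.1}(3):}
Let $(\Psi',\kappa')\in\cB$ satisfy $\cJ(\Psi',\kappa')\le\cJ(\Psi,\kappa)$. For small $T$, the coefficient of $D$ in Lemma \ref{L3.5} is positive. Under \eqref{A-3} this follows from $\bar m\le1$, and under \eqref{A-4} it follows from Lemma \ref{L3.6}. Hence $D=0$, and $(\Psi,\kappa)$ is the unique minimizer in $\cB$. By Lemma \ref{L3.4} it lies in $C([0,T];C^1(\Sp))$, and thus in $\cU_M$ for all large $M$. \qed

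\end{document}
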